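# A Sharp Smoothness Threshold for Root-N Risk Modeling with Biobank Data under Covariate-Dependent Outcome Errors and a Log-Additive Genetic Score

Claude

*Autonomous unpublished manuscript*

## Abstract

In biobanks linked to electronic health records (EHR), disease status is seen only through error-prone surrogates. Liu, Wang and Hong (2024) state that the coefficient of a misspecified logistic risk model can still be estimated at the parametric rate. They assume one continuous covariate, twice differentiable nuisance functions, a curvature condition, and errors that do not depend on the covariate. We note that their independence and smoothness conditions alone do not identify the coefficient.

We instead assume that one discrete genetic score with $L\ge4$ levels has a constant nonzero slope on the log-odds scale and does not affect the errors. The disease risk, the error rates and the score frequencies may be unknown Hölder functions of $d$ other covariates. Under positivity and nondegeneracy conditions, we find an explicit smoothness index $\kappa$ that governs estimation. If $\kappa>d/2$, a single surrogate yields a root-$N$ consistent, asymptotically normal estimator without any true labels. If $\kappa<d/2$, no estimator attains this rate uniformly. When the other nuisance functions are smooth enough, the risk function needs only smoothness above $d/\{2(L-2)\}$. The case $\kappa=d/2$ is left open.

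**Keywords:** EHR linked biobank data; Differential misclassification; Model misspecification; Higher-order orthogonality; Minimax lower bound.

## 1 Introduction

### 1.1 Background

Biobank studies relate genetic markers to diseases recorded through billing codes, laboratory values and chart review. All of these measure the disease with error, and regressions that ignore the error are biased. The errors also differ between patients, since age and other baseline characteristics affect how often a disease is looked for and coded.

Liu, Wang and Hong (2024), henceforth LWH, proposed the TUBE method for studies in which the true outcome is never observed. Their main result, Theorem 4, asserts asymptotic normality at the parametric rate for a working logistic model. It requires the surrogates to be independent of all baseline covariates given the disease, which LWH list as the first limitation of their work. We ask when the same conclusion is attainable without this requirement, with several covariates and with little smoothness.

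### 1.2 Problem setup

Let $Y\in\{0,1\}$ be the unobserved disease status and $X$ the EHR features. A noisy chart review label $Y^*$ is available on a random subsample of size $n$.

The baseline covariates are $(S,U)$. The variable $S\in\{1,\dots,L\}$ indexes the known values $z_1<\dots<z_L$ of a genetic score, such as a weighted allele count over a few variants. The vector $U\in[0,1]^d$ holds the other covariates. Let $Z\in[0,1]$ be a fixed function of $X$. We observe $N$ independent copies of $O=(Z,S,U)$ and write $\mathbb P_N$ for the sample average.

Let $G=G_S(U)\in\mathbb R^q$ be a known vector of regressors with first entry one, and let $g(v)=e^v/(1+e^v)$. The target is the same as in LWH:
$$
\bar\beta=\arg\max_\beta E\{Y\beta^{\mathsf T}G-\log(1+e^{\beta^{\mathsf T}G})\}.
$$
The logistic model in $G$ may be wrong. The target depends on $Y$ only through $\tau=E(GY)$.

Some restriction on the risk or on the surrogates is unavoidable. The following is an instance of the known non-identification of mixtures under an exclusion restriction (Hall and Zhou, 2003; Henry, Kitamura and Salanié, 2014).

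**Proposition 1.** *Let $G$ be bounded with $E(GG^{\mathsf T})$ nonsingular, and let $(Y^*,X)\perp G\mid Y$. Write $P_y$ for the law of $(Y^*,X)$ given $Y=y$, and suppose that $\pi(G)=\Pr(Y=1\mid G)\in(0,1-c]$ with $c>0$. For $0<e<c$, replace $\pi$ by $(1+e)\pi$ and $P_1$ by $(P_1+eP_0)/(1+e)$. This preserves the law of $(Y^*,X,G)$ and changes $\bar\beta$.*

The replacement preserves the smoothness of densities and regression functions, and it is not a switch of labels. Hence conditional independence and smoothness admit no consistent estimator. The curvature condition in Assumption 2 of LWH must therefore contain an identifying restriction that is not made explicit.

We use the following explicit model, with $L\ge4$:
$$
E(Z\mid Y,S,U)=a(U)+b(U)Y, \tag{1}
$$
$$
\pi_s(u):=\Pr(Y=1\mid S=s,U=u)=g\{\gamma z_s+f(u)\}. \tag{2}
$$
The number $\gamma$ and the functions $a$, $b$, $f$ and $p_s(u)=\Pr(S=s\mid U=u)$ are unknown. For binary $Z$, the sensitivity is $a+b$ and the specificity is $1-a$.

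**Remark 1.** Condition (1) is weaker than independence of the surrogates from all baseline covariates given $Y$, because only $S$ is excluded. Condition (2) is an addition to the setup of LWH. It is the usual log-additive genetic model, imposed on one score. It leaves the shape of the risk in $U$ free, so the working model remains misspecified in general.

### 1.3 Related literature and our contribution

Binary regression with unknown constant error rates was studied by Hausman, Abrevaya and Scott-Morton (1998). Duan et al. (2021) showed that four covariate values identify the univariate logistic model with a nonzero slope. Applied at each $u$, their result identifies (1)–(2), so we do not claim identification as new. Lewbel (2000) proved identification under covariate-dependent errors by excluding one continuous regressor from the error rates.

More recently, Zhang et al. (2026) treated partially linear models with a known error mechanism. Additive density ratio models have been used for positive and unlabeled data, where the contamination is one-sided and constant (arXiv:2508.12446; arXiv:2612.47769). Another line of work obtains parametric rates from several conditionally independent measurements (Gassiat, Rousseau and Vernet, 2018; Egami and Shin, 2026; Guo et al., 2026). We are not aware of a smoothness threshold for one surrogate whose error rates are unknown functions.

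Let $\alpha,\sigma_a,\sigma_b,\rho>0$ be the Hölder indices of $f,a,b,p_s$. Put
$$
\nu=\min(\alpha,\sigma_a,\sigma_b),\qquad
\kappa=\min\{(L-2)\alpha,\ \alpha+\sigma_b,\ \rho+\nu\}. \tag{3}
$$
Under the assumptions of Section 3, we prove root-$N$ asymptotic normality when $\kappa>d/2$ and a slower minimax rate when $\kappa<d/2$. Relative to Theorem 4 of LWH, we add (2) and make four gains:

- The errors may depend on $U$.
- The dimension of $U$ may exceed one, and its density need not be smooth.
- Curvature of an objective function is replaced by primitive conditions.
- The smoothness requirement is optimal, apart from the boundary case.

For $L\ge5$, the requirement on $f$ can fall below the value $d/4$ familiar from quadratic functionals (Robins et al., 2009).

Several tools are borrowed. Our contrasts are an explicit form of higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). We use the product bias of undersmoothed least squares (Newey and Robins, 2018) and a split-sample generalized jackknife (Schucany, Gray and Owen, 1971; Dhaene and Jochmans, 2015). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), correlated perturbations (Robins et al., 2009) and a clustering of random design points (Shen et al., 2020).

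## 2 Three-stage score-contrast method

### 2.1 Overview of the modeling strategy

Write $x(u)=e^{f(u)}$ and
$$
m_s(u)=E(Z\mid S=s,U=u)=a(u)+b(u)\pi_s(u).
$$
We use contrasts across the score levels that remove $a$ exactly and are insensitive to errors in $x$. Stage I applies them on small cells of covariate values. Stage II corrects the small-sample bias in each cell and estimates $\gamma$. Stage III fits the working model.

Set $r=L-2$ and
$$
t_s=e^{\gamma z_s},\qquad w_s=\prod_{l\ne s}(t_s-t_l)^{-1},
$$
$$
R(y)=\frac1y\prod_{s=1}^L(1+t_sy),\qquad J(y)=\sum_{s=1}^L w_sz_st_s(1+t_sy)^{r-2}.
$$
For a polynomial $Q(y)=\sum_{i=0}^rQ_iy^i$, define
$$
\lambda_s(Q)=w_s\sum_{i=0}^r(-1)^iQ_it_s^{r-i}.
$$
Let $b^*=b/R(x)$.

**Lemma 1.** *Under (1)–(2) with $\gamma>0$ and $b>0$, the following hold.*

*(i) $\sum_s\lambda_s(Q)m_s=b^*Q(x)$ for every $Q$ of degree at most $r$.*

*(ii) At every $u$,*
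$$
\frac{(m_4-m_1)(m_3-m_2)}{(m_2-m_1)(m_4-m_3)}=\frac{(t_4-t_1)(t_3-t_2)}{(t_2-t_1)(t_4-t_3)}=:\mathrm{CR}(\gamma),
$$
*and $\mathrm{CR}'>0$ on $(0,\infty)$.*

*(iii) $J(0)\ne0$.*

Let $\mathcal T_y[F]$ be the Taylor polynomial of $F$ at $y$ of degree $r$. Put $F_0=1$ and $F_l(y)=t_ly/(1+t_ly)$ for $1\le l\le L$, so that $F_l(x)=\pi_l$. Define
$$
A_s(y)=J(y)w_s(1+t_sy)^r,\qquad W_{ls}(y)=\lambda_s(\mathcal T_y[RF_l]),\quad 0\le l\le L.
$$
Since $\lambda_s\{(y-\cdot)^r\}=w_s(1+t_sy)^r$, Lemma 1(i) gives
$$
\sum_sA_s(y)m_s=b^*J(y)(y-x)^r,\qquad
\sum_sW_{ls}(y)m_s=bF_l(x)+O(|y-x|^{r+1}). \tag{4}
$$
The remainder is uniform for $x,y,\gamma$ in compact subsets of $(0,\infty)$.

### 2.2 Stage I: local fitting

Let $\omega=\min(\nu,\rho,1)$. Fix an integer $D_0\ge\max(\alpha,\sigma_a,\sigma_b,\rho)$, and put
$$
D_1=D_0(1+\lceil\kappa/\omega\rceil),\qquad D_2=D_1+D_0.
$$
Partition $[0,1]^d$ into cubes $\mathcal C$ of side $h$, and rescale each to the unit cube. On a cell, let $B$ be the vector of rescaled monomials of degree at most $D_0$. Let $\Pi$ be the Lebesgue $L^2$ projection onto polynomials of degree at most $D_1$. Write $E_{\mathcal C}$ for expectation given $U\in\mathcal C$.

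We describe the fit at the population level. All contrasts are computed at a trial value $\gamma'$.

1. Let $\tilde m_s$ minimize $E_{\mathcal C}[1\{S=s\}\{Z-P(U)\}^2]$ over polynomials $P$ of degree at most $D_2$. For a family of functions $\phi=(\phi_s)_{s\le L}$, put
$$
\mathcal M(\phi)=\sum_sE_{\mathcal C}\{(\Pi\phi_s)\tilde m_s\}.
$$
This is applied entrywise when the $\phi_s$ are vectors or matrices.

2. With $\mathrm{id}(y)=y$ and the index $s$ suppressed, put
$$
\tilde x=B^{\mathsf T}\mathcal M\{BB^{\mathsf T}\lambda(1)\}^{-1}\mathcal M\{B\lambda(\mathrm{id})\},
$$
$$
\tilde\pi_l=B^{\mathsf T}\mathcal M\{BB^{\mathsf T}W_0(\tilde x)\}^{-1}\mathcal M\{BW_l(\tilde x)\},\qquad 1\le l\le L.
$$

3. Return $\Phi_0=\mathcal M\{A(\tilde x)\}$ and $\Phi_1=E_{\mathcal C}\{G\tilde\pi_S(U)\}$.

Let $V$ list all products of an indicator $1\{S=s\}$, a rescaled monomial of degree at most $2D_2$, and an entry of $(Z,G^{\mathsf T})$. The steps above use the law only through $\xi_{\mathcal C}=E_{\mathcal C}V$. They define a function $\Phi(\xi,\gamma')=(\Phi_0,\Phi_1)$ that does not depend on the cell or on $h$.

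We extend $\Phi$ to arguments where an inverse may not exist. Let $\epsilon$ be the constant of Section 3. Call a law on the unit cell *frozen* if it has the following properties:

- The density of $U$ lies in $[\epsilon^2,\epsilon^{-2}]$.
- The functions $f,a,b,p_s,G_s$ are constants with entries bounded by $1/\epsilon$, and $b,p_s\ge\epsilon$.
- We have $\gamma\in[\epsilon,1/\epsilon]$ and $Z=m_S$.

The pairs $(EV,\gamma)$ from frozen laws form a compact set $\mathcal K$. At a point of $\mathcal K$ we have $\tilde m_s=m_s$, $\tilde x=x>0$ and $\tilde\pi_l=\pi_l$, and every inverted matrix is a positive multiple of a nonsingular Gram matrix. Thus $\Phi$ is infinitely differentiable near $\mathcal K$. We multiply it by a fixed smooth cutoff that equals one on a neighborhood of $\mathcal K$. From now on $\Phi$ is defined everywhere and has bounded derivatives of every order.

### 2.3 Stage II: bias correction and the score effect

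Choose $\iota\in(0,1)$, an integer $k>1/(2\iota)$, and $h$ with $1/h$ an integer and $Nh^d\asymp N^\iota$.

In a cell with $n_{\mathcal C}$ observations, keep the first $k!\lfloor n_{\mathcal C}/k!\rfloor$. For each $j\le k$, split these into $j$ consecutive blocks of equal size. Let $\bar V_{\mathcal Cji}$ be the mean of $V$ in block $i$. Define
$$
\hat\Phi(\gamma')=\sum_{\mathcal C}\frac{n_{\mathcal C}}N\sum_{j=1}^k(-1)^{j-1}\binom kj\frac1j\sum_{i=1}^j\Phi(\bar V_{\mathcal Cji},\gamma'). \tag{5}
$$

For a pilot value, let $\bar Z_{\mathcal Cs}$ be the mean of $Z$ at level $s$ in cell $\mathcal C$. Let $\check\gamma\in[\epsilon,1/\epsilon]$ make $\mathrm{CR}(\check\gamma)$ closest to
$$
\frac{\sum_{\mathcal C}(\bar Z_{\mathcal C4}-\bar Z_{\mathcal C1})(\bar Z_{\mathcal C3}-\bar Z_{\mathcal C2})}{\sum_{\mathcal C}(\bar Z_{\mathcal C2}-\bar Z_{\mathcal C1})(\bar Z_{\mathcal C4}-\bar Z_{\mathcal C3})}.
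$$
Let $\hat\gamma$ minimize $|\hat\Phi_0(\gamma')|$ over $|\gamma'-\check\gamma|\le1/\log N$. Here and below, undefined quantities are set to zero.

### 2.4 Stage III: genetic risk modeling

Put $\hat\tau=\hat\Phi_1(\hat\gamma)$ and
$$
\hat\beta=\arg\max_\beta\{\beta^{\mathsf T}\hat\tau-\mathbb P_N\log(1+e^{\beta^{\mathsf T}G})\}.
$$
For a subject $i$ in cell $\mathcal C$, let $(\hat\varphi_{0i},\hat\varphi_{1i})=\nabla_\xi\Phi(\bar V_{\mathcal C},\hat\gamma)V_i$, where $\bar V_{\mathcal C}$ is the cell mean of $V$. The variance estimator $\hat\Sigma$ is the sample covariance of
$$
\{\mathbb P_NGG^{\mathsf T}g'(\hat\beta^{\mathsf T}G)\}^{-1}\Big\{\hat\varphi_{1i}-\frac{\hat\Phi_1'(\hat\gamma)}{\hat\Phi_0'(\hat\gamma)}\hat\varphi_{0i}-G_ig(\hat\beta^{\mathsf T}G_i)\Big\}.
$$

## 3 Asymptotic analysis

The integers $L\ge4$, $d$ and $q$, the scores $z_s$, the smoothness indices and a constant $\epsilon>0$ are fixed. The Hölder norm $\|\cdot\|_\sigma$ bounds the derivatives up to order $\lceil\sigma\rceil-1$, and the Hölder constants of exponent $\sigma-\lceil\sigma\rceil+1$ of the highest ones.

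**Assumption 1.** The norms $\|f\|_\alpha$, $\|a\|_{\sigma_a}$, $\|b\|_{\sigma_b}$, $\|p_s\|_\rho$ and $\|G_s\|_\rho$ are at most $1/\epsilon$.

**Assumption 2.** The density of $U$ and the slope $\gamma$ lie in $[\epsilon,1/\epsilon]$. Moreover $p_s\ge\epsilon$, $b\ge\epsilon$ and $\max f-\min f\ge\epsilon$. The target $\bar\beta$ exists, and the eigenvalues of $H=E\{GG^{\mathsf T}g'(\bar\beta^{\mathsf T}G)\}$ are at least $\epsilon$.

**Remark 2.** Assumption 2 requires an informative surrogate and a risk that varies with both $S$ and $U$. No condition is placed on the dependence among the EHR features, or between them and $Y^*$.

Let $\mathcal P$ be the class of laws that satisfy (1), (2) and both assumptions. With all nuisance functions evaluated at $U$, define
$$
\Omega_s=\frac1b\sum_{l=1}^Lp_lG_l\{W_{ls}(x)-\pi_lW_{0s}(x)\},
$$
$$
\varphi_0=A_S(x)\frac{Z-m_S}{p_S},\qquad
\varphi_1=G\pi_S+\Omega_S\frac{Z-m_S}{p_S},
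$$
$$
I=E\{bxJ(x)^2\},\qquad
\Gamma=E\sum_s(p_sG_s-b\Omega_s)z_s\pi_s(1-\pi_s).
$$
We show in Appendix B that $I$ is bounded away from zero. Therefore
$$
\varphi=H^{-1}\{\varphi_1+\Gamma I^{-1}\varphi_0-Gg(\bar\beta^{\mathsf T}G)\}
$$
is bounded, and it has mean zero. Let $\Sigma=E(\varphi\varphi^{\mathsf T})$.

**Theorem 1.** *With the tuning of Section 2, uniformly over $\mathcal P$,*
$$
\hat\beta-\bar\beta=\mathbb P_N\varphi+o_P(N^{-1/2})+O_P\{N^{-(1-\iota)\kappa/d}\},\qquad \hat\Sigma=\Sigma+o_P(1).
$$
*In particular, suppose that $\kappa>d/2$ and $\iota<1-d/(2\kappa)$. Then $\hat\beta$ is root-$N$ consistent uniformly over $\mathcal P$, and $\sqrt N(\hat\beta-\bar\beta)$ converges weakly to $\mathcal N(0,\Sigma)$ at every law in $\mathcal P$.*

The method can also be run on the $n$ reviewed subjects with $Z=Y^*$. Call that estimator $\hat\beta^*$. The two expansions and the central limit theorem give the conclusion of Theorem 4 of LWH for our estimators.

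**Corollary 1.** *Suppose that the conditions of the second part of Theorem 1 hold for both surrogates. If $n\to\infty$ and $n/N$ converges, then $\{\sqrt n(\hat\beta^*-\bar\beta),\sqrt N(\hat\beta-\bar\beta)\}$ converges weakly to a centered Gaussian vector.*

The next theorem shows that none of the three terms in (3) can be improved.

**Theorem 2.** *Let $G=(1,z_S,U^{\mathsf T})^{\mathsf T}$ and $\kappa<d/2$. There are $\epsilon_0>0$ and $\vartheta_0>0$ such that, for $\epsilon\le\epsilon_0$,*
$$
\liminf_{N\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P}
P\big(\|\check\beta-\bar\beta(P)\|\ge N^{-1/2+\vartheta_0}\big)\ge\frac12 .
$$
*The infimum is over all estimators based on the observed data. If $\kappa$ equals $(L-2)\alpha$ or $\alpha+\sigma_b$, the bound holds even when $S$ and $U$ are known to be independent and uniform.*

## 4 Examples

**Twice differentiable functions.** If all four indices equal two, then $\kappa=4$. Theorem 1 gives root-$N$ inference for $d\le7$, with errors that depend on all $d$ covariates. Theorem 2 rules out a uniform root-$N$ rate for $d\ge9$.

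**An independent score.** Suppose that $S\perp U$ and the regressors are smooth, so that $\rho$ can be taken as large as desired. Root-$N$ inference then holds if
$$
\alpha>\frac d{2(L-2)}\qquad\text{and}\qquad\alpha+\sigma_b>\frac d2 .
$$
Any positive smoothness of $a$ suffices. If $\sigma_b\ge d/2$, then every $\alpha>0$ suffices in every fixed dimension, provided the score has enough levels.

**The simulation designs of LWH.** In all three designs, the log-odds are linear in an allele count over three variants, plus a function of an independent normal covariate. After that covariate is restricted to a compact interval, the designs satisfy our assumptions with $L=7$, $d=1$ and $Z=g(X_1)$. This includes their design (c), which violates their own independence assumption. With these error rates, Theorem 1 would apply to any nonconstant $f$ of smoothness $\alpha>1/10$.

## 5 Discussion

A log-additive genetic score that does not affect the errors permits inference from one surrogate, even when the errors vary with the other covariates. The number of score levels determines how rough the remaining risk function may be.

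The results have several limits. The restrictions that (1) and (2) place on $S$ must be correct, and $L$ is fixed. At $\kappa=d/2$ we obtain the rate $N^{-1/2+\iota/2}$ for every $\iota\in(0,1)$, but do not decide whether $N^{-1/2}$ is attainable. Theorem 2 treats $a$ and $b$ as unknown functions, so it does not cover the smaller model in which they are known to be constant.

We also make no claim of semiparametric efficiency, and $\Sigma$ can be large when the score effect is weak. The tuning uses $\epsilon$ and the smoothness indices. The polynomial degrees were chosen for the proof, and we have not studied finite-sample performance.

## Appendix

## A Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** The new law of $(Y^*,X)$ given $G$ is
$$
\pi(P_1+eP_0)+\{1-(1+e)\pi\}P_0=\pi P_1+(1-\pi)P_0 .
$$
The prevalence is multiplied by $1+e$. The score equation for the intercept is $Eg(\bar\beta^{\mathsf T}G)=EY$, so $\bar\beta$ changes. ∎

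**Proof of Lemma 1.** (i) For $0\le i\le r$, Lagrange interpolation gives
$$
\sum_sw_st_s^i=0,\qquad \sum_s\frac{w_st_s^i}{v-t_s}=\frac{v^i}{\prod_s(v-t_s)}.
$$
Take $v=-1/x$ and use $m_s=a+b-b/(1+t_sx)$. Then $\sum_sw_st_s^im_s=b^*(-x)^{r-i}$. The claim follows by linearity in $Q$.

(ii) The identity follows from
$$
m_s-m_l=\frac{bx(t_s-t_l)}{(1+t_sx)(1+t_lx)}.
$$
With $v_i=\gamma(z_{i+1}-z_i)/2$,
$$
\mathrm{CR}(\gamma)=\frac{\sinh(v_1+v_2+v_3)\sinh v_2}{\sinh v_1\sinh v_3}.
$$
Let $\ell(v)=v\coth v$, with $\ell(0)=1$. It is strictly increasing and convex on $[0,\infty)$, since $\ell'(0)=0$ and $\ell''=2(\ell-1)/\sinh^2v>0$. Hence
$$
\begin{aligned}
\gamma(\log\mathrm{CR})'(\gamma)&=\ell(v_1+v_2+v_3)+\ell(v_2)-\ell(v_1)-\ell(v_3)\\
&>\ell(v_1+v_3)+\ell(0)-\ell(v_1)-\ell(v_3)\ge0 .
\end{aligned}
$$

(iii) The number $\gamma J(0)=\sum_sw_st_s\log t_s$ is a divided difference of $t\log t$ of order $L-1\ge3$. The derivative of that order has no positive zero, so the mean value theorem for divided differences gives the claim. ∎

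## B Proof of Theorem 1

All bounds are uniform over $\mathcal P$ and over cells. On a cell, $\|\cdot\|_\infty$ is the supremum over that cell.

Freeze the nuisance functions and $G_s$ at the center of $\mathcal C$, keeping the conditional density of $U$. This gives a point $(\xi^\circ_{\mathcal C},\gamma)\in\mathcal K$ with
$$
\|\xi_{\mathcal C}-\xi^\circ_{\mathcal C}\|=O(h^\omega). \tag{6}
$$
For small $h$, the cutoff therefore equals one near $(\xi_{\mathcal C},\gamma)$.

### B.1 Approximation error

**Lemma B1.** *We have $\Phi_0(\xi_{\mathcal C},\gamma)=O(h^\kappa)$ and $\Phi_1(\xi_{\mathcal C},\gamma)=E_{\mathcal C}(GY)+O(h^\kappa)$.*

*Proof.* We use two elementary facts. First, a function with bounded Hölder norm of index $\sigma\le D_0$ is within $O(h^\sigma)$ of a polynomial of degree at most $D_0$ on each cell. Second, consider a measure whose rescaled density is bounded above and away from zero. Least squares projection onto polynomials of a fixed degree under this measure is bounded in the supremum norm, because its Gram matrix has a bounded inverse. Its error is thus at most a constant times the best uniform approximation error.

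Each $m_s$ has bounded norm of index $\nu$, so $\|\tilde m_s-m_s\|_\infty=O(h^\nu)$. Let $P$ be a bounded polynomial of degree at most $D_1$. Then $P/p_s$ is within $O(h^\rho)$ of a polynomial $P_2$ of degree at most $D_2$. The normal equations give
$$
E_{\mathcal C}\{P(\tilde m_s-m_s)\}=E_{\mathcal C}\{p_s(P/p_s-P_2)(\tilde m_s-m_s)\}=O(h^{\rho+\nu}).
$$
Consequently,
$$
\mathcal M(\phi)=\sum_sE_{\mathcal C}(\phi_sm_s)+O(h^\kappa) \tag{7}
$$
whenever the $\phi_s$ are bounded and within $O(h^\kappa)$ of polynomials of degree at most $D_1$.

For a positive weight $v$, let $\Pi_v$ be the projection onto the span of $B$ for the inner product $E_{\mathcal C}(v\,\cdot\,\cdot)$. By (7) and Lemma 1(i), the matrix and the vector that define $\tilde x$ are within $O(h^\kappa)$ of $E_{\mathcal C}(b^*BB^{\mathsf T})$ and $E_{\mathcal C}(b^*Bx)$. Hence $\tilde x=\Pi_{b^*}x+O(h^\kappa)$, and
$$
\|\tilde x-x\|_\infty=O(h^\alpha+h^\kappa),\qquad \|\tilde x-x\|_\infty^r=O(h^\kappa). \tag{8}
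$$

Since $\kappa\ge\omega$, the polynomial $\tilde x$ is within $O(h^\omega)$ of the value of $x$ at the cell center. Expand $A_s$ or $W_{ls}$ about that value to degree $\lceil\kappa/\omega\rceil-1$, and substitute $\tilde x$. The remainder is $O(h^\kappa)$. After multiplication by an entry of $BB^{\mathsf T}$, the polynomial part has degree at most $D_1$. Thus (7) applies to all the remaining expressions in Stage I. By (4) and (8),
$$
\Phi_0=O(h^\kappa),\qquad \tilde\pi_l=\Pi_b\pi_l+O(h^\kappa).
$$

Finally, $G_lp_l/b$ is within $O(h^{\min(\sigma_b,\rho)})$ of a vector $P_3$ of polynomials of degree at most $D_0$. Therefore
$$
E_{\mathcal C}\{G_lp_l(\Pi_b\pi_l-\pi_l)\}
=E_{\mathcal C}\{b(G_lp_l/b-P_3)(\Pi_b\pi_l-\pi_l)\}
=O(h^{\alpha+\min(\sigma_b,\rho)}).
$$
This is $O(h^\kappa)$. Summing over $l$ completes the proof. ∎

### B.2 Derivatives

**Lemma B2.** *Let $(\xi^\circ,\gamma)\in\mathcal K$, and evaluate $\varphi_0$ and $\varphi_1$ with the frozen nuisance values. For any observation,*
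$$
\nabla_\xi\Phi(\xi^\circ,\gamma)V=(\varphi_0,\varphi_1).
$$
*At the same point,*
$$
\partial_{\gamma'}\Phi_0=-bxJ(x)^2,\qquad
\partial_{\gamma'}\Phi_1=\sum_s(p_sG_s-b\Omega_s)z_s\pi_s(1-\pi_s).
$$

*Proof.* Write $E^\circ$ for the frozen expectation. Add a point mass of weight $e$ at the observation $(Z,s,u,G)$, without renormalizing. This changes $\xi^\circ$ to $\xi^\circ+eV$. Denote derivatives of the fitted quantities at $e=0$ by dots.

For a polynomial $P$ of degree at most $D_2$, the normal equations give
$$
E^\circ(P\dot m_l)=1\{l=s\}P(u)(Z-m_s)/p_s.
$$
Let $K$ be one of the families $A,W_0,\dots,W_L$. Since $r\ge2$, (4) implies $\sum_lK_l'(x)m_l=0$. So the variation of $\tilde x$ does not contribute to that of $\mathcal M\{PK(\tilde x)\}$. For $P$ of degree at most $2D_0$, we obtain
$$
\frac d{de}\mathcal M\{PK(\tilde x)\}\Big|_{e=0}
=P(u)\Big\{\sum_lK_l(x)m_l+K_s(x)\frac{Z-m_s}{p_s}\Big\}. \tag{9}
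$$
Taking $P=1$ and $K=A$ gives $\dot\Phi_0=\varphi_0$.

Next differentiate the linear system that defines $\tilde\pi_l$. By (4) and (9),
$$
bE^\circ(B\dot\pi_l)=B(u)\{W_{ls}(x)-\pi_lW_{0s}(x)\}\frac{Z-m_s}{p_s}.
$$
The constant entry of $B$ now gives
$$
\dot\Phi_1=G\pi_s+\sum_lp_lG_lE^\circ\dot\pi_l=\varphi_1 .
$$

For the last claim, vary the true $\gamma$ in the identity
$$
\Phi\{\xi^\circ(\gamma),\gamma\}=\Big(0,\sum_sp_sG_s\pi_s\Big).
$$
The vector $\xi^\circ$ changes only through the $m_s$, which have derivatives $bz_s\pi_s(1-\pi_s)$. The first claim and the chain rule give both formulas, because $\sum_sA_s(x)z_s\pi_s(1-\pi_s)=xJ(x)^2$. ∎

### B.3 The jackknife

By a Chernoff bound, with probability tending to one, every cell contains at least $\epsilon^2Nh^d/2$ observations at every level.

**Lemma B3.** *We have $\hat\Phi(\gamma)=\mathbb P_N(\varphi_0,\varphi_1)+o_P(N^{-1/2})+O_P(h^\kappa)$.*

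*Proof.* Suppress $\gamma$. Condition on the cell memberships, and suppose that every $n_{\mathcal C}$ is at least $\epsilon^2Nh^d/2$. Different cells are then independent. Within a cell, the $V_i$ are bounded, independent and identically distributed.

Let $\bar V$ be the mean of $M$ of them. Expand $\Phi(\bar V)$ about $\xi_{\mathcal C}$ to degree $2k-1$. The expected remainder is $O(E\|\bar V-\xi_{\mathcal C}\|^{2k})=O(M^{-k})$. Each central moment of $\bar V$ of positive order is a polynomial in $1/M$ with bounded coefficients and no constant term. Therefore
$$
E\Phi(\bar V)=\Phi(\xi_{\mathcal C})+\sum_{i=1}^{k-1}c_{\mathcal Ci}M^{-i}+O(M^{-k}),
$$
where the $c_{\mathcal Ci}$ do not depend on $M$.

The weights $(-1)^{j-1}\binom kj$ sum to one and annihilate $j,j^2,\dots,j^{k-1}$. The sum over $j$ in (5) thus has bias $O(n_{\mathcal C}^{-k})$. Write that sum as
$$
\Phi(\xi_{\mathcal C})+\nabla\Phi(\xi_{\mathcal C})(\bar V_{\mathcal C}-\xi_{\mathcal C})+\mathcal R_{\mathcal C}.
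$$
Then $E\mathcal R_{\mathcal C}=O(n_{\mathcal C}^{-k})$. A second-order Taylor bound gives $E\|\mathcal R_{\mathcal C}\|^2=O(n_{\mathcal C}^{-2})$, since discarding fewer than $k!$ observations changes the cell mean by $O(1/n_{\mathcal C})$. Hence $\sum_{\mathcal C}(n_{\mathcal C}/N)\mathcal R_{\mathcal C}$ has conditional mean $O(N^{-k\iota})$ and conditional variance $O(h^{-d}N^{-2})$. It is $o_P(N^{-1/2})$.

Where the cutoff equals one, $\Phi$ is homogeneous of degree one in $\xi$. Thus $\nabla\Phi(\xi_{\mathcal C})\xi_{\mathcal C}=\Phi(\xi_{\mathcal C})$. Writing $\mathcal C_i$ for the cell of subject $i$, we get
$$
\hat\Phi(\gamma)=\frac1N\sum_{i=1}^N\nabla\Phi(\xi_{\mathcal C_i})V_i+o_P(N^{-1/2}).
$$
Unconditionally, the differences $\nabla\Phi(\xi_{\mathcal C_i})V_i-(\varphi_0,\varphi_1)(O_i)$ are independent and identically distributed. They are bounded by $O(h^\omega)$, by (6) and Lemma B2. Their mean is $O(h^\kappa)$, by Lemma B1 and $E(\varphi_0,\varphi_1)=(0,\tau)$. Their average is therefore $O(h^\kappa)+o_P(N^{-1/2})$. ∎

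### B.4 Completion of the proof

*The constant $I$.* By Lemma 1(iii), $J$ is a nonzero polynomial. If $f$ is continuous and nonconstant, its range is a nondegenerate interval, so $\int J(e^{f(u)})^2du>0$. This integral is continuous in $(\gamma,f)$ for the supremum norm. By the Arzelà–Ascoli theorem, the admissible pairs have compact closure, and every $f$ in that closure has oscillation at least $\epsilon$. Thus $\inf_{\mathcal P}I>0$.

*The pilot.* The average over cells of $|\bar Z_{\mathcal Cs}-m_s(\text{center of }\mathcal C)|$ is $O_P(N^{-\iota/2}+h^\omega)$. The differences $m_{s+1}-m_s$ are bounded away from zero. Lemma 1(ii) then gives $\check\gamma-\gamma=o_P(1/\log N)$.

*The score effect.* Differentiate (5) in $\gamma'$. Since $\partial_{\gamma'}\Phi$ is Lipschitz, replacing each block mean by $\xi^\circ_{\mathcal C}$ changes the result by $O_P(N^{-\iota/2}+h^\omega)$. By Lemma B2 and the law of large numbers,
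$$
\sup_{|\gamma'-\gamma|\le2/\log N}\|\hat\Phi'(\gamma')-(-I,\Gamma)\|=o_P(1). \tag{10}
$$
Lemma B3 gives $\hat\Phi_0(\gamma)=o_P(1/\log N)$. With probability tending to one, $\hat\Phi_0$ thus has exactly one zero in the window around $\check\gamma$, and this zero is $\hat\gamma$. The mean value theorem yields
$$
\hat\gamma-\gamma=I^{-1}\mathbb P_N\varphi_0+o_P(N^{-1/2})+O_P(h^\kappa),
$$
$$
\hat\tau=\mathbb P_N(\varphi_1+\Gamma I^{-1}\varphi_0)+o_P(N^{-1/2})+O_P(h^\kappa).
$$

*The risk coefficient.* The Stage III objective is concave. Its gradient at $\bar\beta$ is
$$
H\,\mathbb P_N\varphi+o_P(N^{-1/2})+O_P(h^\kappa).
$$
Because $G$ is bounded, its Hessian at $\beta$ is $-H+o_P(1)+O(\|\beta-\bar\beta\|)$. So with probability tending to one it has a unique maximizer, whose distance from $\bar\beta$ is at most a constant times the norm of this gradient. Expanding the score equation proves the stated expansion, since $h^\kappa\asymp N^{-(1-\iota)\kappa/d}$.

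*The variance.* The function $\nabla_\xi\Phi$ is bounded and Lipschitz. By (6) and Lemma B2, the sample mean squared difference between $(\hat\varphi_{0i},\hat\varphi_{1i})$ and $(\varphi_0,\varphi_1)(O_i)$ is $o_P(1)$. With (10) and the consistency of $\hat\beta$, this gives $\hat\Sigma=\Sigma+o_P(1)$. The last assertion of the theorem follows from the central limit theorem. ∎

## C Proof of Theorem 2

We construct two priors on $\mathcal P$ whose targets are separated and whose data distributions are asymptotically indistinguishable.

Let $U$ be uniform, let $Z$ be binary, and let $X=Y^*=Z$. Collect the parameter values at a point into $\zeta=(\gamma,f,a,b,p_1,\dots,p_L)$, and define
$$
T_s(\zeta)=p_sg(\gamma z_s+f),\qquad K_s(\zeta)=ap_s+bT_s(\zeta).
$$
The law of $(Z,S)$ given $U$ is determined by the $p_s$ and $K_s$. Also, $\tau=\int\sum_sG_s(u)T_s\{\zeta(u)\}du$.

The center $\zeta^\circ(u)$ has
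$$
\gamma=1,\qquad a=b=1/3,\qquad p_s=1/L,\qquad f(u)=-z_L-1-\varsigma u_1,
$$
where $\varsigma>0$ is a small constant. At the center, all $\pi_s<1/2$. The working model is correct there, with a coefficient $\beta^\circ$ and a nonsingular Hessian.

### C.1 A direction that changes the target but not the observed probabilities

Assign the indices $\alpha,\sigma_a,\sigma_b$ to the directions $\partial_f,\partial_a,\partial_b$. Assign the index $\rho$ to each direction $\partial_{p_l}-\partial_{p_L}$ with $l<L$.

**Lemma C1.** *For small $\varsigma$, there is an operator $\mathcal L_u=\dot\zeta(u)^{\mathsf T}\nabla+\sum_lc_l(u)\mathcal D_l$, evaluated at $\zeta^\circ(u)$, with the following properties.*

*(i) The sum is finite, and $\dot\zeta$ and the $c_l$ are infinitely differentiable. The $\gamma$-component of $\dot\zeta$ is constant and its $p$-components vanish.*

*(ii) Each $\mathcal D_l$ is a product of $j_l\ge2$ of the above directions, whose indices sum to at most $\kappa$.*

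*(iii) $\mathcal L_uK_s=\mathcal L_up_s=0$ for all $s$ and $u$, whereas $\int\sum_sG_s(u)\mathcal L_uT_s\,du\ne0$.*

*Proof.* Write $\pi_s^{(l)}=g^{(l)}(\gamma z_s+f)$. For $l\ge1$, this is $\pi_s(1-\pi_s)$ times a polynomial in $\pi_s$ of degree exactly $l-1$. The equality $\mathcal L_up_s=0$ is immediate in each case below.

*Case 1: $\kappa=r\alpha$.* The $\pi_s$ are distinct, so the vectors $1,\pi,\pi^{(1)},\dots,\pi^{(r)}$ form a basis of $\mathbb R^L$. Hence there are unique coefficients, smooth in $f$, for which
$$
\mathcal L_u=\partial_\gamma+\dot a\,\partial_a+\dot b\,\partial_b+\sum_{l=1}^rc_l\partial_f^l
$$
annihilates every $K_s$. The first-order terms form $\dot\zeta$. We then have $\mathcal L_uT_s=-p_s(\dot a+\dot b\pi_s)/b$.

Suppose that $\dot a=\dot b=0$. Then $z_s\pi_s^{(1)}+\sum_lc_l\pi_s^{(l)}=0$ for all $s$. So the logit function agrees with a polynomial of degree at most $r-1$ at $L$ points of $(0,1/2)$. By Rolle's theorem, its $r$th derivative vanishes somewhere in $(0,1/2)$. But this derivative is $(r-1)!\{(-1)^{r-1}v^{-r}+(1-v)^{-r}\}$, which has no zero there. Thus $(\dot a,\dot b)\ne0$.

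Since $z_s$ and $\pi_s$ are both strictly increasing, $L\sum_sz_s\pi_s>\sum_sz_s\sum_s\pi_s$. It follows that $\sum_s(1,z_s)(\dot a+\dot b\pi_s)\ne0$. This vector is continuous in $f$, so its integral over $u$ is nonzero for small $\varsigma$.

*Case 2: $\kappa=\alpha+\sigma_b$.* Take $\mathcal L_u=\partial_f-\frac13\partial_b\partial_f$. Then $\mathcal L_uK_s=0$ and $\mathcal L_uT_s=p_s\pi_s^{(1)}>0$. The intercept coordinate of the integral is nonzero.

*Case 3: $\kappa=\rho+\nu$.* Choose $v\in\{f,a,b\}$ with index $\nu$. Since $\partial_vm_s>0$, the operators $\partial_v$ and $\partial_v(\partial_{p_l}-\partial_{p_L})$, $l<L$, map $(K_s)_s$ to a basis of $\mathbb R^L$.

If $v\in\{a,b\}$, add to $\partial_f$ the combination of these operators that cancels $(\partial_fK_s)_s$. This gives $\mathcal L_uT_s=p_s\pi_s^{(1)}>0$. If $v=f$, add to $\partial_a$ the combination that cancels $(\partial_aK_s)_s$. This gives $\mathcal L_uT_s=-p_s/b<0$. In both cases the intercept coordinate of the integral is nonzero. ∎

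### C.2 The two priors

Since $\kappa<d/2$, we can choose $\vartheta>0$ with
$$
\vartheta<\omega/d,\qquad \vartheta+(1+3\vartheta)\kappa/d<1/2 .
$$
In the rest of this appendix, $\eta=N^{-1/2+\vartheta}$ and $h^d=N^{-1-3\vartheta}$. Then $\eta=o(h^\kappa)$.

Take a nonnegative, infinitely differentiable $\psi$ with compact support in $(-1,1)^d$ that is positive on $[-1/2,1/2]^d$. Put
$$
\psi_j(v)=\psi(v)\Big\{\sum_{\mathbf k\in\mathbb Z^d}\psi(v-\mathbf k)^j\Big\}^{-1/j},
\qquad\text{so that}\qquad\sum_{\mathbf k}\psi_j(v-\mathbf k)^j=1 .
$$
Keep those $\mathbf k$ for which the support of $\psi(\cdot/h-\mathbf k)$ meets $[0,1]^d$, and pick a point $u_{\mathbf k}$ in the intersection.

Let $e_{l1},\dots,e_{lj_l}$ be the direction vectors of $\mathcal D_l$. Let $\delta_{li}$ be $h$ raised to the index of $e_{li}$, and let $\Delta_l=\prod_i\delta_{li}\ge h^\kappa$. Under prior $\theta\in\{0,1\}$, set
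$$
\zeta(u)=\zeta^\circ(u)+\theta\eta\dot\zeta(u)+\sum_{l,\mathbf k}\psi_{j_l}(u/h-\mathbf k)\sum_{i=1}^{j_l}\chi_{l\mathbf ki}\,\delta_{li}e_{li}.
$$
The sign blocks $\chi_{l\mathbf k}\in\{-1,1\}^{j_l}$ are independent, with mass functions
$$
2^{-j_l}\Big\{1+\theta\,\frac{\eta\,c_l(u_{\mathbf k})}{\Delta_l}\prod_{i=1}^{j_l}\chi_{l\mathbf ki}\Big\}.
$$
These are valid for large $N$ because $\eta=o(\Delta_l)$. Each single sign is uniform because $j_l\ge2$.

Only a bounded number of bumps overlap at any point. So each perturbation has bounded Hölder norm of the required index, and $\zeta-\zeta^\circ=O(h^\omega)$ uniformly. The target and its Hessian converge uniformly to their values at the center. All these laws therefore belong to $\mathcal P$ when $\epsilon$ is small and $N$ is large. In Cases 1 and 2, $p_s\equiv1/L$.

Write $E_\theta$ for the prior expectations. For a smooth function $F$, repeated use of the fundamental theorem of calculus gives
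$$
2^{-j}\!\!\sum_{\chi\in\{-1,1\}^j}\!\Big(\prod_i\chi_i\Big)F\Big(\zeta+\sum_i\chi_iv_i\Big)
=2^{-j}\!\int_{[-1,1]^j}\!\partial_{v_1}\cdots\partial_{v_j}F\Big(\zeta+\sum_iy_iv_i\Big)dy. \tag{11}
$$
Pass from prior 0 to prior 1 by changing one block at a time and then adding the shift $\eta\dot\zeta$. By (11), changing block $(l,\mathbf k)$ changes the mean of $F\{\zeta(u)\}$ by
$$
\eta\,c_l(u_{\mathbf k})\,\psi_{j_l}(u/h-\mathbf k)^{j_l}\big[\mathcal D_lF\{\zeta^\circ(u)\}+O(h^\omega)\big].
$$
On the support of the bump, $c_l(u_{\mathbf k})=c_l(u)+O(h)$. Summing over blocks and adding the shift yields, uniformly in $u$,
$$
E_1F\{\zeta(u)\}-E_0F\{\zeta(u)\}=\eta\,\mathcal L_uF+O(\eta h^\omega). \tag{12}
$$
A smooth function of the values of $\zeta$ at a fixed number $M$ of points involves a bounded number of blocks. The same argument therefore gives
$$
(E_1-E_0)F\{\zeta(u^{(1)}),\dots,\zeta(u^{(M)})\}=O(\eta), \tag{13}
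$$
uniformly over the points.

### C.3 The data distributions are close

Condition on $U_1,\dots,U_N$, whose law is the same under both priors. Join two points if their distance in the supremum norm is at most $2h$. Different connected components involve disjoint sign blocks. Under each prior, the conditional law of the data is therefore a product over components.

Fix an integer $M_0$ with $3\vartheta(M_0-1)>1$. A component of size at least $M_0$ contains $M_0$ points within distance $2M_0h$ of one of them. The probability that such a component exists is $O\{N(Nh^d)^{M_0-1}\}=o(1)$. The expected number of components with at least two points is $O(N^2h^d)$.

For a component of size below $M_0$, all outcome probabilities are bounded away from zero. For a single point, they differ between the priors by $O(\eta h^\omega)$, by (12) and Lemma C1(iii). For a larger component, they differ by $O(\eta)$, by (13).

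Squared Hellinger distance is subadditive over products. Restricted to the event that all components have size below $M_0$, its expectation is at most a constant times
$$
N\eta^2h^{2\omega}+N^2h^d\eta^2\le N^{2\vartheta-2\omega/d}+N^{-\vartheta}\to0 .
$$
Hence the total variation distance between the two data distributions tends to zero.

### C.4 The targets are separated

Let $\tau_\theta=E_\theta\tau$. By (12) and Lemma C1(iii), $\|\tau_1-\tau_0\|\ge c\eta$ for some $c>0$ and all large $N$.

By the inverse function theorem, there are $\beta_\theta\to\beta^\circ$ such that
$$
\frac1L\int\sum_sG_s\,g(\beta_\theta^{\mathsf T}G_s)\,du=\tau_\theta .
$$
The left side is Lipschitz in $\beta_\theta$, so $\|\beta_1-\beta_0\|\ge c'\eta$ for some $c'>0$.

Under prior $\theta$, the population score at $\beta_\theta$ is
$$
\int\sum_sG_s\{T_s-p_s\,g(\beta_\theta^{\mathsf T}G_s)\}\,du .
$$
It has prior mean zero, since $E_\theta p_s(u)=1/L$. It depends on $O(h^{-d})$ independent blocks, and changing one block changes it by $O(h^d)$. By the Efron–Stein inequality, its variance is $O(h^d)=o(\eta^2)$. The Hessian of the population objective is uniformly negative definite near $\beta^\circ$. Hence $\bar\beta=\beta_\theta+o_P(\eta)$ under prior $\theta$.

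Given any estimator $\check\beta$, select the $\theta$ for which $\beta_\theta$ is closer to $\check\beta$. By Section C.3, the two error probabilities of this test sum to at least $1-o(1)$. Outside an event of vanishing prior probability, an error implies $\|\check\beta-\bar\beta\|\ge c'\eta/4$. Therefore
$$
\inf_{\check\beta}\sup_{P\in\mathcal P}P\big(\|\check\beta-\bar\beta(P)\|\ge c'\eta/4\big)\ge\frac12-o(1).
$$
Taking $\vartheta_0=\vartheta/2$ proves the theorem. ∎
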